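# Convex non-negative matrix completion is hard at non-negative rank three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convex relaxation of non-negative matrix factorization that penalizes the trace of a completely positive matrix, and ask how it behaves when the data have an exact factorization with very few factors. We prove that the relaxation is strongly NP-hard already for fully observed matrices of non-negative rank three, where the non-convex problem is solvable in polynomial time. At the same rank, reaching the optimum for an $n\times n$ matrix can require $(n-1)^2/4$ dual constraints. At non-negative rank two, the relaxation can mispredict the only missing entry of an incoherent matrix that the ordinary trace norm recovers from $O(n\log^2 n)$ entries.

## 1 Introduction

A partially observed rating matrix is often modeled as a product of two thin non-negative matrices. Finding such a product is NP-hard in general [13]. Xin and Jaakkola [14] proposed a convex substitute that leaves the number of factors free and penalizes their squared norms. They solve it by generating dual constraints, each of which contributes one factor, and they expect few constraints to suffice under strong regularization. The same penalty was studied by Fawzi and Parrilo [7] as the non-negative nuclear norm, and it belongs to the family of gauges in [2].

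Our question is whether this relaxation is well behaved on the matrices it was designed for, those of small non-negative rank. For the ordinary trace norm the analogous question has three positive answers. A rank $k$ matrix has an optimal factorization with $k$ terms, that factorization is easy to compute, and an incoherent matrix is recovered from few entries [10]. The non-convex problem is also tractable here, since an exact non-negative factorization with a fixed number of terms can be found in polynomial time [1].

The negative results we know of concern matrices of unbounded rank. Testing complete positivity is NP-hard [5], as is finding the most violated dual constraint [3]. Computing a best non-negative rank two approximation is NP-hard, by a reduction with full rank inputs [12]. Completely positive matrices can require about $n^2/4$ factors [6], but those of rank $k$ need at most $k(k+1)/2$ [8]. At low rank, the factored problem can have spurious local minima [15], but this does not bear on the global optimum of the relaxation.

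We show that all three properties fail. At non-negative rank three, the number of terms can be quadratic in the dimension, which is the largest order possible for any matrix (Theorem 3.1). Our main result is that the penalty is strongly NP-hard to evaluate at this rank, even when a factorization with three terms is supplied (Theorem 4.1). Exact recovery fails at rank two, the smallest rank at which the relaxation can do worse than the trace norm (Theorem 5.1).

## 2 Trace norm regularization with non-negative factors

For an entrywise non-negative $n\times m$ matrix $W$, let

$$\|W\|_+=\min\Big\{\tfrac12\big(\|U\|_F^2+\|V\|_F^2\big):\ W=UV^T,\ U,V\ge0\Big\},\tag{1}$$

where the number of columns is unrestricted. This is half the least trace of a completely positive matrix with off-diagonal block $W$. Equivalently, it is the minimum of $\sum_l\|a_l\|\|b_l\|$ over decompositions $W=\sum_l a_lb_l^T$ with $a_l,b_l\ge0$. By Carathéodory's theorem, $nm$ terms suffice at the optimum. The *non-negative rank* is the least number of terms in any such decomposition. The penalty is subadditive, and $\|W\|_*\le\|W\|_+\le\sum_{i,j}W_{ij}$.

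With the squared loss and observed set $D$, the problem of [14] is

$$\min_{W\ge0}\ \tfrac12\sum_{(i,j)\in D}(Y_{ij}-W_{ij})^2+\lambda\|W\|_+ .\tag{2}$$

Its noiseless version minimizes $\|W\|_+$ subject to $W=Y$ on $D$. We call $Q$ *dual feasible* if $a^TQb\le\|a\|\|b\|$ for all $a,b\ge0$. In that case

$$\langle Q,W\rangle\le\|W\|_+\quad\text{for every }W\ge0.\tag{3}$$

Write $x_\pm=\max(\pm x,0)$ entrywise. Optimal terms satisfy $a=(Qb)_+$ for an optimal $Q$ [7, Proposition 2], so they depend non-linearly on the data. We control this dependence by using rows in pairs. For vectors $u^+,u^-\ge0$ and any vector $x$,

$$\|u^+\|^2+\|u^-\|^2+\|x\|^2-2\langle u^+-u^-,x\rangle\ \ge\ \|u^+-x_+\|^2+\|u^--x_-\|^2,\tag{4}$$

because the two sides differ by $2\langle u^+,x_-\rangle+2\langle u^-,x_+\rangle$. A cheap pair of rows must therefore be close to the two hinges $x_\pm$. We also use the classical relation between hinges and second differences, which appears in the analysis of norm-regularized ReLU networks in [11].

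## 3 Constraints at the optimum

A run of constraint generation with $k$ constraints returns a factorization with at most $k$ terms. We construct a matrix whose optimal terms must fill a two-dimensional grid.

Fix $r\ge2$ and points $t_0<\dots<t_r$, symmetric about zero, with $t_r=1/3$ and $|t_l|\le1/9$ for $0<l<r$. Give each endpoint probability $1/3$ and spread the remaining mass evenly over the other points. Let $t,t'$ be independent samples. The midpoints $c_k=(t_{k-1}+t_k)/2$, $1\le k\le r$, sum to zero and satisfy $|c_k|\le2/9$.

For $\beta\in\mathbb R^2$ put $g=(\beta_1+\beta_2)/\sqrt2$ and $y=(\beta_1-\beta_2)/\sqrt2$. Let $F$ be the $(2r+1)\times2$ matrix for which $F\beta$ lists the numbers

$$\pm(y-c_kg)/\sqrt r\quad(1\le k\le r),\qquad \Big(1-\tfrac1r\textstyle\sum_kc_k^2\Big)^{1/2}g .$$

Then $\|(F\beta)_+\|=\|\beta\|$ whenever $\beta\ge0$. With $\beta(t)=(1+t,1-t)^T$ and $A(t)=(F\beta(t))_+$, define

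$$W=\mathbb E\begin{pmatrix}A(t)\\ \beta(t')\end{pmatrix}\begin{pmatrix}\beta(t)\\ A(t')\end{pmatrix}^{T},\qquad Q=\begin{pmatrix}F&0\\0&F^T\end{pmatrix}.\tag{5}$$

Both matrices are square of size $n=2r+3$.

**Theorem 3.1.** *The matrix $W$ has non-negative rank at most three, and every optimal factorization in (1) has at least $(n-1)^2/4$ columns. Moreover, $W$ is the unique solution of (2) for a fully observed $Y\ge0$ of non-negative rank at most five and some $\lambda\ge\|Y\|_F/125$.*

*Proof.* We first bound the non-negative rank. Each entry of $W$ is $\mathbb E[uv]$, where the row function $u\ge0$ depends only on $t$ or equals $1\pm t'$, and the column function $v\ge0$ depends only on $t'$ or equals $1\pm t$. Assign planar vectors by

$$p(u)=(\mathbb E[ut],0),\quad p(1\pm t')=(0,\pm\tfrac13),\qquad q(v)=(0,3\,\mathbb E[vt']),\quad q(1\pm t)=(\pm1,0),$$

using the first formula of each pair for the coordinates of $A$. In all four cases $\mathbb E[uv]=\mathbb Eu\,\mathbb Ev+\langle p,q\rangle$, with $\|p\|\le\mathbb Eu/3$ and $\|q\|\le\mathbb Ev$. If $e_1,e_2,e_3$ are planar unit vectors at angles of $120^\circ$, then

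$$\mathbb E[uv]=\tfrac13\sum_{i=1}^3\big(\mathbb Eu+2\langle e_i,p\rangle\big)\big(\mathbb Ev+\langle e_i,q\rangle\big),$$

and all the factors are non-negative.

Next, for non-negative $a=(a',a'')$ and $b=(b',b'')$ partitioned as in (5),

$$\|a\|^2+\|b\|^2-2a^TQb\ \ge\ \|a'-(Fb')_+\|^2+\|b''-(Fa'')_+\|^2.\tag{6}$$

Thus $Q$ is dual feasible. The left side vanishes on the terms of (5), so $\|W\|_+=\langle Q,W\rangle$. It must then vanish on every column pair of every optimal factorization. Each such pair has the form

$$a=((F\beta)_+,\beta'),\qquad b=(\beta,(F\beta')_+),\qquad \beta,\beta'\ge0.$$

For $g\ge0$ we have the identity

$$\min_l\,(y-t_lg)^2=(y-t_0g)^2-2\sum_k(t_k-t_{k-1})\,g\,(y-c_kg)_+ .$$

Both $g$ and $y$ are linear combinations of the coordinates of $(F\beta)_+$, so the right side is a linear function of the matrix $(F\beta)_+\beta^T$. Its sum over the columns is therefore determined by the upper left block of $W$. That sum is zero for (5). Hence every $\beta$ is a multiple of some $\beta(t_l)$. The lower right block gives the same conclusion for $\beta'$.

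Each column now contributes a multiple of a single matrix $A(t_l)A(t_{l'})^T$ to the upper right block. These $(r+1)^2$ matrices are linearly independent, since the values of $1,(t-c_1)_+,\dots,(t-c_r)_+$ at $t_0,\dots,t_r$ form a non-singular triangular matrix. All of them occur in (5) with positive weight. At least $(r+1)^2=(n-1)^2/4$ columns are needed.

Finally, let $\lambda=1/25$ and $Y=W+\lambda Q$. By (3), the objective at any $W'\ge0$ is at least $\frac12\|Y-W'\|_F^2+\lambda\langle Q,W'\rangle$. This bound is uniquely minimized at $W$, where it is tight.

A negative entry of $Q$ has magnitude at most $11/(9\sqrt{2r})$. One endpoint contributes at least $\sqrt{2/r}\cdot\frac13\cdot\frac19\cdot\frac23$ to the same entry of $W$. The ratio is $4/99>\lambda$, so $Y\ge0$. Apart from two rows and two columns, $Y$ is the rank one matrix $\mathbb EA(t)\,\mathbb EA(t')^T$, so its non-negative rank is at most five. Also $\|Y\|_F\le\|W\|_++\lambda\|Q\|_F\le40/9+\sqrt8/25<5$. ∎

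For comparison, with the ordinary trace norm the solution has at most $\|Y\|_F^2/\lambda^2$ terms, regardless of $n$.

## 4 Complexity of the convex formulation

**Theorem 4.1.** *Given non-negative integer matrices $U$ and $V$ with three columns each, and a number $\theta$, it is NP-hard to distinguish $\|UV^T\|_+\le\theta$ from $\|UV^T\|_+\ge\theta+1$. This holds with all numbers bounded by a polynomial in the dimensions.*

We reduce from graph 3-coloring. Heavily repeated rows will be forced to be hinges. The inner product of a hinge with a non-negative vector is convex in the position of its knot. By linking knots on two lines, we make this convexity express a system of linear inequalities. The system leaves a discrepancy in certain entries, and repairing it cheaply amounts to coloring the graph.

Throughout, $P$ denotes a quantity bounded by a fixed polynomial in the graph size $N$, possibly different at each occurrence. We may assume that $N$ is large.

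### 4.1 A linear system for coloring

Given a graph $G$, form a graph $H$ whose $N$ vertices are the pairs (vertex of $G$, one of three colors). Two pairs are adjacent, written $i\sim j$, if they share the vertex, or if they share the color and their vertices are adjacent in $G$. The independence number satisfies $\alpha(H)\le N/3$, with equality exactly when $G$ is 3-colorable. In that case the cyclic shifts of a coloring partition $\{1,\dots,N\}$ into independent sets $I_1,I_2,I_3$ of size $N/3$.

Take unknowns $x_1,x_2,x_3,\rho_1,\dots,\rho_N$ and the linear forms

$$E_l=x_3-2l\,x_1+\frac{l^2(x_1-x_2)}{6N},\qquad T_l=\frac{x_1}{l}-NE_l .$$

We impose, for all $1\le l\le N$,

$$\rho_l\ge T_l,\qquad \sum_i\rho_i\ge \frac N3T_l,\qquad \rho_i\le E_l\quad(i\sim l).\tag{7}$$

A vertex $j$ is selected by three further bounds,

$$x_1\ge j,\qquad x_2\ge j-6N,\qquad x_3\le j^2.\tag{8}$$

The form $E_l$ decreases in $x_1,x_2$, increases in $x_3$, and equals $(l-j)^2$ when (8) is tight. So (8) gives $E_j\le0$ and $T_j\ge1$, and then (7) gives

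$$\rho_j\ge1,\qquad \sum_i\rho_i\ge N/3,\qquad \rho_i\le0\quad(i\sim j).\tag{9}$$

If $G$ is colorable, the *intended solution for $j$* makes (8) tight and takes $\rho$ to be the indicator of the set $I_t$ containing $j$. It satisfies (7), because $E_l\ge1$ and $T_l\le0$ for $l\ne j$.

**Reduction to second differences.** After clearing denominators, each inequality in (7) compares two sums of at most $P$ unknowns, with repetitions. Introduce a symbol $o$ of value zero, and new unknowns for all partial sums and their halves. An addition $z=x+x'$ becomes the two equations $x-2z'+x'=0$ and $z-2z'+o=0$. A comparison $z\ge z'$ becomes $z-2z'+z\ge0$. Thus (7) becomes a list of triples of symbols, each with a second difference that must be zero or must be non-negative.

Let $\Gamma$ be the concatenation of these triples. Every symbol occurs in it. Form two words, with positions numbered $-1,0,\dots,L+1$:

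$$w_0=(o,o,x_1,o,o,x_2)\;\Gamma\;(o,o),\qquad w_1=(o,o,x_3,o,o,o)\;\Gamma\;(o,o).$$

Given an assignment of values, let $z_s(c)$ be the value of the symbol $w_s(c)$, and put $\Delta z_s(c)=z_s(c-1)-2z_s(c)+z_s(c+1)$.

On the grid $\{0,\dots,L\}\times\{0,1\}$ define

$$\psi_j(c,s)=2Nc-j+(j+j^2)s .$$

This is at least $1$ everywhere except at $(0,0)$. Give the grid points the following weights $\xi(c,s)$:

- weight $1$ at $(0,0)$, $(3,0)$ and $(0,1)$;
- a small weight $\eta$ at the middle of every triple of $\Gamma$ on line $s=0$, and at the middle of every equality triple on line $s=1$;
- a large weight $\Lambda\ge4$ elsewhere.

Consider the inequalities

$$(-1)^s\Delta z_s(c)+\xi(c,s)\,\psi_j(c,s)\ge0\qquad\text{at all grid points.}\tag{10}$$

At the three points of weight $1$ these are exactly (8). At the points of weight $\eta$ they are the triple relations, relaxed by at most $P\eta$. The intended values are bounded by $P$, so we can fix an integer $\Lambda\le P$ for which the intended solution satisfies all of (10).

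Conversely, errors in the triple relations add along partial sums, and the derivation of (9) has coefficients bounded by $P$. An assignment satisfying (10) up to additive error $\eta$ therefore satisfies (9) up to $P\eta$. Put $\gamma=N^{-10}$, and fix an integer $1/\eta$, polynomial in $N$, that makes this last error at most $\gamma$.

### 4.2 Construction of the matrix

Rows and columns are indexed by functions on the grid. The entry in row $f$ and column $f'$ is $\langle f,f'\rangle_\xi=\sum\xi ff'$. Write

$$\ell_{k,k'}(c,s)=c-k(1-s)-k's$$

for the affine function vanishing at position $k$ on line $0$ and at position $k'$ on line $1$.

The columns are the *basic* functions $1,s,c$ and the functions $\psi_1,\dots,\psi_N$. The rows are the three basic functions and a pair $\ell_+,\ell_-$ for each of the following affine functions $\ell$:

- the *links*, namely $1-s$ and every $\ell_{k,k'}$ with $w_0(k)=w_1(k')$ and $\max(k,k')\ge2$;
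- the *probes*, one for each $i\le N$, namely $\ell_{2,k'}$ for a chosen position with $w_1(k')=\rho_i$. Note that $w_0(2)=o$.

**The non-negative rank.** Every column is a non-negative combination of $1$, $s$ and $c-\frac12$. In particular,

$$\psi_j=(N-j)+(j+j^2)s+2N(c-\tfrac12).$$

Every row function $f$ is non-negative and satisfies

$$f(0,0)+f(0,1)\le4\big(f(1,0)+f(1,1)\big).$$

This is clear when $f$ is non-decreasing in $c$, and for $(\ell_{k,k'})_-$ it follows from $\max(k,k')\ge2$. The points with $c=0$ have weight $1$ and those with $c=1$ have weight $\Lambda\ge4$, so $\langle f,c-\frac12\rangle_\xi\ge0$. This gives an explicit non-negative factorization with three columns. After scaling the matrix by $4/\eta$, both factors can be taken integral with entries at most $P$.

**Multiplicities.** Repeat each basic row and column $K_0$ times, each link row $K_1$ times, and each probe row $M^2/2$ times. Each $\psi_j$ appears once. The even integer $M$, then $K_1\ge M^2$, and then $K_0$ are chosen below, all polynomial in $N$. Call the resulting unscaled matrix $W$.

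A factorization assigns a non-negative vector to each row and column. Averaging the vectors of repeated copies does not increase the objective. Hence $2\|W\|_+$ is the least *cost* of a factorization, defined as the sum of the squared norms of these vectors weighted by multiplicity. The baseline cost is

$$J_0=2K_0\sum_{f\text{ basic}}\|f\|_\xi^2+K_1\sum_{\text{links}}\|\ell\|_\xi^2+\frac{M^2}2\sum_{\text{probes}}\|\ell\|_\xi^2 .$$

### 4.3 Proof of Theorem 4.1

**Colorable graphs.** Let $z$ be the intended solution for $j$, and put

$$\bar\psi_j(c,s)=\psi_j(c,s)+(-1)^s\Delta z_s(c)/\xi(c,s).$$

By (10), $\bar\psi_j\ge0$. Also $\sum_j\|\bar\psi_j\|_\xi^2\le B$ for a bound $B\le P$ that can be computed without knowing the coloring. Since $z_s$ vanishes at $-1,0,L,L+1$, summation by parts shows that $\bar\psi_j-\psi_j$ is orthogonal to affine functions, and that

$$\big\langle(\ell_{k,k'})_\pm,\ \bar\psi_j-\psi_j\big\rangle_\xi=z_0(k)-z_1(k').$$

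This is zero for links and $-\rho_i$ for probe $i$.

Use one coordinate per grid point, and give each row or column $f$ the vector $\sqrt\xi f$, with $\bar\psi_j$ in place of $\psi_j$. All entries are correct except that both rows of probe $i$ fall short by $1$ in column $\psi_j$ when $i,j$ lie in the same $I_t$. Add one coordinate for each $t\in\{1,2,3\}$. In it, the probe rows with $i\in I_t$ have value $M^{-1/2}$, the columns $\psi_j$ with $j\in I_t$ have value $M^{1/2}$, and all others vanish. This is an exact factorization of cost at most

$$J=J_0+2MN+B .$$

For the converse, fix $M\ge(B+2)/\gamma$ and suppose that some factorization has cost at most $J+1$. We show that $G$ is colorable.

**Cheap rows are hinges.** Let $g,h,y$ be the vectors of the columns $1,s,c$, and let $v_j$ be the vector of $\psi_j$. For an affine function $\ell$, let $\hat\ell$ be the corresponding linear combination of $g,h,y$. Let $\check\ell$ be the same combination of the three basic row vectors. Then $\langle\check\ell,\hat\ell\rangle=\|\ell\|_\xi^2$.

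Put $\delta^2=\sum_{f\text{ basic}}\|\hat f-\check f\|^2$. The basic vectors cost their share of $J_0$ plus exactly $K_0\delta^2$. For every basic function, link or probe we have

$$\|\hat\ell-\check\ell\|\le P\delta,\qquad \|\hat\ell\|^2\le2\|\ell\|_\xi^2+\|\hat\ell-\check\ell\|^2,$$

and consequently

$$\|\hat\ell\|^2-\|\ell\|_\xi^2=\langle\hat\ell-\check\ell,\hat\ell\rangle\le P(\delta+\delta^2).$$

Let $u^\pm$ be the vectors of the rows $\ell_\pm$, and put $d_\ell^2=\|u^+-\hat\ell_+\|^2+\|u^--\hat\ell_-\|^2$. Since $\langle u^+-u^-,\hat\ell\rangle=\|\ell\|_\xi^2$, inequality (4) gives

$$\|u^+\|^2+\|u^-\|^2\ge\|\ell\|_\xi^2+d_\ell^2-P(\delta+\delta^2).$$

Summed with multiplicities, the error terms are at most $X(\delta+\delta^2)$, where $X=PK_1\ge K_1$. Choose $K_0=4X^2$, so that $K_0\delta^2-X(\delta+\delta^2)\ge K_1\delta^2-1$. We obtain

$$K_1\Big(\delta^2+\sum_{\text{links}}d_\ell^2\Big)+\frac{M^2}2\sum_{\text{probes}}d_\ell^2+\sum_j\|v_j\|^2\ \le\ 2MN+\gamma M.\tag{11}$$

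In particular $\|v_j\|^2\le3MN$, while $\delta^2$ and the $d_\ell^2$ of all links are at most $3MN/K_1$. Below, $\approx$ denotes equality up to a fixed polynomial in $N$ and $M$ times $K_1^{-1/4}$, in Euclidean norm for vectors. We choose $K_1$ so that all such errors are at most $\min(\eta,\gamma/N)$.

**Separating the two lines.** Apply this to the link $\ell=1-s$. Summing over the coordinates $\omega$ of the factorization,

$$\sum_\omega h_\omega|g_\omega-h_\omega|=\langle h,\hat\ell_++\hat\ell_-\rangle\le\langle h,u^++u^-\rangle+\sqrt2\,\|h\|d_\ell=\sqrt2\,\|h\|d_\ell ,$$

because $s(1-s)=0$ on the grid. Let $\Omega_1=\{\omega:h_\omega>g_\omega/2\}$, and let $\Omega_0$ be its complement. Since $g,h\ge0$, we have $(h-g\mathbf 1_{\Omega_1})^2\le h|g-h|$ in every coordinate. Hence $h\approx g\mathbf 1_{\Omega_1}$, and

$$(\hat\ell_{k,k'})_+\approx r_0(k)+r_1(k'),\qquad\text{where } r_s(k)=(y-kg)_+\mathbf 1_{\Omega_s}.\tag{12}$$

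**Reading off the linear system.** Fix $j$ and define

$$\Phi_s(k)=\langle r_s(k),v_j\rangle-\sum_{c=0}^L\xi(c,s)\,(c-k)_+\,\psi_j(c,s).$$

The first term is convex in $k$ because $v_j\ge0$. Therefore

$$\Delta\Phi_s(c)+\xi(c,s)\psi_j(c,s)\ge0\qquad\text{at all grid points.}\tag{13}$$

For a link or probe $\ell=\ell_{k,k'}$, the prescribed entry $\langle u^+,v_j\rangle=\langle\ell_+,\psi_j\rangle_\xi$ and (12) give

$$\langle u^\pm-\hat\ell_\pm,v_j\rangle\approx-\Phi_0(k)-\Phi_1(k')\tag{14}$$

with the upper sign. The lower sign follows because the two left sides differ by $\langle\check\ell-\hat\ell,v_j\rangle\approx0$.

For links, the left side of (14) is $\approx0$. Every symbol $x$ occupies some position $k_x\ge5$ in both words. So $\Phi_s(k)\approx(-1)^s\Phi_0(k_x)$ whenever $w_s(k)=x$. Assign to $x$ the value $\Phi_0(k_x)-\Phi_0(k_o)$. This gives $o$ the value zero, and by (13) it satisfies (10) up to $\eta$. The values $\rho^{(j)}_i$ assigned to the symbols $\rho_i$ thus satisfy (9) up to $\gamma$.

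For probe $i$, let $q_i$ be the average of $u^+-\hat\ell_+$ and $u^--\hat\ell_-$. Then $\|q_i\|^2\le d_\ell^2/2$, and (14) gives

$$R_{ij}:=\langle q_i,v_j\rangle\approx\rho_i^{(j)} .$$

So column $j$ of $R$ satisfies (9) up to $2\gamma$, for every $j$.

**Recovering the coloring.** By (11),

$$\sum_j\|Mq_j-v_j\|^2+2M\operatorname{tr}R=\sum_j\big(M^2\|q_j\|^2+\|v_j\|^2\big)\le2MN+\gamma M .$$

Hence $\operatorname{tr}R\le N+\gamma$. Since also $\operatorname{tr}R\ge N-2\gamma N$, we get $\sum_j\|Mq_j-v_j\|^2\le5\gamma MN$. The matrix $C_{ij}=\langle v_i,v_j\rangle/M$ therefore satisfies

$$|C_{ij}-R_{ij}|\le\sqrt{5\gamma MN}\sqrt{3MN}/M\le4N^{-4}.$$

The Motzkin–Straus theorem [9], in the form used in [4], states that

$$\Big(\sum_ip_i\Big)^2\le\alpha(H)\Big(\sum_ip_i^2+\sum_{i\sim j}p_ip_j\Big)\qquad\text{for all }p\ge0,$$

where the last sum is over ordered pairs. Apply it to $p_i=v_i(\omega)$, sum over $\omega$, and use the bounds on $R$. This gives

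$$N^2/3-O(N^{-2})\le\sum_{i,j}C_{ij}\le\alpha(H)\big(N+O(N^{-2})\big).$$

Since $\alpha(H)$ and $N/3$ are integers, $\alpha(H)=N/3$, and $G$ is colorable.

We have shown that $2\|W\|_+\le J$ if $G$ is colorable and $2\|W\|_+>J+1$ otherwise. The matrix has polynomial size, and scaling it by $4/\eta$ gives the theorem. ∎

**Corollary 4.2.** *Computing the optimal value of (2) to inverse-polynomial accuracy is NP-hard for fully observed $Y$ of non-negative rank at most three.*

*Proof.* Let $Y$ be an $n\times m$ integer matrix from Theorem 4.1, let $S$ be the sum of its entries, and let $\nu$ be the optimal value of (2). A minimizer $W$ satisfies $\|W\|_+\le\nu/\lambda\le\|Y\|_+\le S$, and it is entrywise within $\epsilon=\sqrt{2\lambda S}$ of $Y$.

Take an optimal factorization $W=UV^T$. For each zero entry $Y_{ij}$ and each column $\omega$, set the smaller of $U_{i\omega},V_{j\omega}$ to zero. The total squared change is at most $nm\epsilon$. The new product $W'\le W$ vanishes wherever $Y$ does, and it is entrywise within $2\sqrt{2Snm\epsilon}$ of $W$. As $Y$ is integral, $W'/(1+\epsilon)\le Y$. For $\epsilon\le1$, subadditivity gives

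$$\|Y\|_+\le\|W\|_++\sum_{i,j}\Big(Y_{ij}-\frac{W'_{ij}}{1+\epsilon}\Big)\le\frac\nu\lambda+\operatorname{poly}(n,m,S)\sqrt\epsilon .$$

For a suitable inverse-polynomial $\lambda$, the number $\nu/\lambda$ is thus within $1/4$ of $\|Y\|_+$. ∎

## 5 Completion with one missing entry

A non-negative rank one matrix has $\|Y\|_+=\|Y\|_*$. Since $\|\cdot\|_+\ge\|\cdot\|_*$, the noiseless relaxation recovers it whenever trace norm minimization does. This stops at rank two.

Let $k\ge4$, $\epsilon=k^{-1/2}$, $m=10k$ and $n=10k+1$. Divide the rows into a group $S$ of size $9k$, a group $T$ of size $k$, and the last row. Write $[p,q]$ for the vector in $\mathbb R^m$ equal to $p$ on the first half of the columns and $q$ on the second. Let the rows of $Y$ be

$$[2+2\epsilon,\ 3+\epsilon]\ \text{ in }S,\qquad[1,2]\ \text{ in }T,\qquad[2,1]\ \text{ in row }n.$$

This matrix has non-negative rank two and entries in $[1,4]$.

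**Theorem 5.1.** *Trace norm minimization recovers $Y$ from $O(n\log^2n)$ uniformly random entries with probability tending to one. In contrast, if any entry of row $n$ is unobserved, then $Y$ does not minimize $\|\cdot\|_+$ among the completions. If that is the only unobserved entry, every minimizer mispredicts it by at least $1/8$.*

*Proof.* The row types of $S$ and $T$ form a $2\times2$ matrix of determinant $1+3\epsilon$, so both non-zero singular values of $Y$ are of order $n$. The entries of $Y$ are bounded, so its unit singular vectors have entries $O(n^{-1/2})$. For matrices of bounded rank and comparable dimensions with this property, $O(n\log^2n)$ random entries suffice for unique recovery by the trace norm [10].

For the other claims, write $Y=\sum_{l=1}^3a_lb_l^T$ with

$$a_1=\mathbf 1_S+\mathbf 1_T,\quad a_2=\mathbf 1_S,\quad a_3=\epsilon\mathbf 1_S+e_n,\qquad b_1=[1,2],\quad b_2=[1,1],\quad b_3=[2,1].$$

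Let $f=[1,1]/\sqrt m$ and $f'=[1,-1]/\sqrt m$. Let $Q$ have rows $\epsilon f/3$ in $S$, rows $-\epsilon f'$ in $T$, and last row $f'$. For $b\ge0$,

$$\|(Qb)_+\|^2=\langle f,b\rangle^2+\langle f',b\rangle^2\le\|b\|^2,$$

so $Q$ is dual feasible. Each $b_l$ lies in the span of $f,f'$, and each $a_l$ is a positive multiple of $(Qb_l)_+$. Hence $\|Y\|_+=\langle Q,Y\rangle=\sum_l\|a_l\|\|b_l\|$.

To change the entry $(n,j)$ alone by $\tau$, replace $b_3$ by $b_3+\tau e_j$ and $b_2$ by $b_2-\epsilon\tau e_j$. Both remain non-negative for $|\tau|\le1$. We have $\|a_3\|/\|b_3\|=2/\sqrt m$ and $\|a_2\|/\|b_2\|=3/(\epsilon\sqrt m)$. The inequality $\|b+x\|\le\|b\|+(\langle b,x\rangle+\|x\|^2/2)/\|b\|$ then gives

$$\|Y+\tau e_ne_j^T\|_+\le\|Y\|_++\frac{(2Y_{nj}-3)\tau+2\tau^2}{\sqrt m}.$$

Since $2Y_{nj}-3=\pm1$, one of the choices $\tau=\pm1/4$ lowers the penalty by at least $1/(8\sqrt m)$. So $Y$ is not a minimizer.

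On the other hand, (3) gives $\|Y+\tau e_ne_j^T\|_+\ge\|Y\|_+-|\tau|/\sqrt m$. If $(n,j)$ is the only unobserved entry, every minimizer must therefore have $|\tau|\ge1/8$. ∎

If entries are observed independently with probability $p$, exact recovery of this matrix has probability at most $p^m$. A constant probability of success requires $p=1-O(1/n)$.

## 6 Discussion

Small non-negative rank does not control the size, the computational cost or the correctness of the solution to the convex problem. The optimal factors need not lie in the row and column spaces of the data. Their hinge structure can encode a general linear system even when those spaces have dimension three.

The results concern exact or highly accurate solutions, and Theorem 3.1 does not prevent a few constraints from giving a good approximation. Some restriction of this kind is also necessary in Theorem 4.1, because $\|W\|_F\le\|W\|_+\le\sqrt k\,\|W\|_F$ at non-negative rank $k$ [7]. We have not determined whether the penalty can be evaluated in polynomial time at rank two. Our reduction uses three dimensions in order to place knots on two separate lines.
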